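\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\players}{\mathcal{N}}
\newcommand{\pures}{\mathcal{S}}
\newcommand{\strats}{\mathcal{X}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\dnorm}[1]{\norm{#1}_{\infty}}
\newcommand{\braket}[2]{\langle #1\,\vert\,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
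\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The speed limit of noisy no-regret learning]
{The speed limit of noisy no-regret learning\\ in generic games with a pure equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast no-regret learners can converge in a generic finite game with a pure Nash equilibrium, when each player observes her own payoff vector up to Gaussian noise.
Speed is measured by the expected distance to the set of equilibria, and regret is measured against adaptive environments.
For a regularly growing regret budget $R(t)$ between $\sqrt t$ and $o(t)$, the optimal rate is $\exp(-\Theta(t))$ if the game has exactly one equilibrium, and $\exp(-\Theta(R(t)))$ otherwise.
The lower bound comes from a property shared by all no-regret rules: play stays close on average to any given equilibrium, however unstable, with probability at least $\exp(-\bigoh(R(t)))$.
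The upper bounds are attained by two uncoupled rules built on Hedge, each with an accuracy parameter that must be large enough for the game.
Finally, we show that a rule which settles exponentially fast in even one two-action game fails to settle, with positive probability, in an open set of four-player games with a strict equilibrium.
\end{abstract}

\maketitle

%----------------------------------------------------------------------
\section{Introduction}
\label{sec:introduction}

Suppose that the players of a repeated game see their payoffs only through noise, and that each of them insists on having no regret.
How quickly can they reach a Nash equilibrium?
In which games can the convergence be both global and exponentially fast, and what limits it in the others?

Cohen, H\'eliou and Mertikopoulos \cite{CHM16} studied these questions for the Hedge algorithm, in generic games with a pure equilibrium.
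They proved that Hedge with small, square-summable step-sizes $\gamma_t$, started near a strict equilibrium, approaches it with high probability at the rate $\exp(-a\sum_{j\le t}\gamma_j)$.
Their result becomes global if the equilibrium is ``globally strict'', a variational condition that is much stronger than uniqueness.
This leaves open whether the restrictions belong to Hedge or to no-regret learning itself.

We answer this by finding the order of the best exponent that \emph{any} no-regret rules can achieve, separately for each generic game with a pure equilibrium.
A general rule may stop at an equilibrium after a random finite time, so a pathwise rate with a random constant says little about it.
We therefore use the expected distance to the set of equilibria.
Let the noise be Gaussian, and let each player's regret against adaptive environments be $\bigoh(R(t))$, where for example $R(t)=t^\alpha$ with $1/2\le\alpha<1$.
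Then the optimal rate is
\[
\begin{cases}
\exp(-\Theta(t)) & \text{if the game has exactly one equilibrium, pure or mixed},\\
\exp(-\Theta(R(t))) & \text{otherwise}.
\end{cases}
\]
Thus uniqueness is the exact condition for exponential convergence.
Without it, the exponent is of the order of the regret.
In a $2\times2$ coordination game, for instance, learners with $\bigoh(\sqrt t)$ regret cannot beat $\exp(-\Theta(\sqrt t))$, even if they know the game and have agreed beforehand on an equilibrium.

The obstacle is the presence of a mixed equilibrium.
A small perturbation of the payoffs forces all no-regret learners to stay near such a point, and the noise imitates this perturbation with probability $\exp(-\bigoh(R(t)))$.
If there is no mixed equilibrium, then away from equilibrium some player can always predict the others well enough to earn \emph{negative} regret at a linear rate.
She can spend this credit on experiments, which let further players earn credit, until enough of them can afford a long search for the equilibrium.

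The rules that attain the two rates are not plain Hedge: they combine it with tests and restarts.
They use no knowledge of the game beyond the player's own action set, a bound on the noise level, and an integer parameter that must be large enough.
Two different rules are needed.
We prove that a rule which settles exponentially fast in one two-action game cannot settle in all generic games with a pure equilibrium, whatever its regret.

\subsection*{Related Work}
The local analysis of \cite{CHM16} has been extended to general regularizers, wider ranges of step-sizes and bandit feedback \cite{CHM17,GVM21b,MHC24}.
Strict equilibria are known to be exactly the stable attracting points of regularized learning under uncertainty \cite{GVM21a,CLM25}.
Global convergence is known under structural assumptions, such as a potential \cite{HCM17}, a global variational condition \cite{CHM16,MHC24} or a diagonal coordination structure \cite{DGR24}.
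These results concern particular algorithms.
Lower bounds for whole classes of learners are available for zero-sum games with bandit feedback \cite{FMK26}, where the rates are polynomial.

Without a regret constraint, uncoupled search for pure equilibria is classical \cite{HMC06,You09,Bab12}.
Our search routine follows this tradition, including its use of payoff changes as signals, and protects against noise with counters in the style of Tsetlin \cite{Tse73}.
The device by which a player earns credit at negligible risk is borrowed from prediction with constant regret to a benchmark \cite{EKMW08,KP11,SNL14}.

Two earlier ideas are closest to our lower bound.
In stochastic bandits, a change of measure shows that error probabilities are at least exponentially small in the regret \cite{BMS11,SZZ23}, because low regret limits the sampling of inferior arms.
Here every action is observed at every stage, and the obstruction is strategic.
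Zhang \emph{et al.} \cite{ZFA23} steer no-regret learners to pure equilibria by payments that compensate each player for the deviations of the others, and show that in their model mixed equilibria can require advice.
We use the same compensation and add a restoring term that depends on the learner's own mixed strategy.
This reaches mixed equilibria at a quadratic cost.
To our knowledge, neither half of the dichotomy above was known.

\subsection*{Organization of the paper}
Section~\ref{sec:prelims} fixes the notation for games.
Section~\ref{sec:learning} defines the learning model and the two algorithms.
Section~\ref{sec:results} states the results and then proves them, and Section~\ref{sec:conclusion} lists what remains open.
The supporting estimates are proved in Appendix~\ref{app:auxiliary}.

%----------------------------------------------------------------------
\section{Preliminaries}
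\label{sec:prelims}

A game has players $i\in\players=\{1,\dots,N\}$, finite action sets $\pures_i$ with $\abs{\pures_i}\ge2$, and payoff functions $u_i\colon\pures=\prod_j\pures_j\to(0,1)$.
We put $S=\abs{\pures}$ and $M=\sum_i\abs{\pures_i}$, and fix $\eta>0$ such that all payoffs lie in $[\eta,1-\eta]$.
The set of mixed profiles is $\strats$, and an action $a$ is identified with the unit vector $e_a$.
The payoff vector of player $i$ is $v_i(x)=(u_i(a;x_{-i}))_{a\in\pures_i}$.
With $\norm{\cdot}$ denoting the $L^1$ norm, multilinearity gives
\begin{equation}
\label{eq:lip}
\dnorm{v_i(x)-v_i(x')}\le\norm{x-x'}.
\end{equation}

We write $\NE\subseteq\strats$ for the set of all Nash equilibria.
The game has \emph{no ties} if each $u_i$ is injective on $\pures$.
In that case every pure equilibrium is strict, and we set
\[
\Delta=\min_i\min_{s\ne s'}\abs{u_i(s)-u_i(s')}>0.
\]
The game is \emph{generic} if it has no ties and $\NE$ is finite.
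Lebesgue-almost every game is generic \cite{Har73}.

Split the players into two sets $J$ and $K$, either of which may be empty.
For a mixed profile $y_K$ of the players in $K$, let
\begin{equation}
\label{eq:f}
f_J(y_K)=\frac1{\abs{\pures_J}}\sum_{s_J\in\pures_J}\sum_{i\in K}
\Bigl[\max_a v_{ia}(s_J,y_K)-u_i(s_J,y_K)\Bigr],
\qquad \pures_J=\prod_{j\in J}\pures_j .
\end{equation}
This is what the players in $K$ could gain if they were told a uniformly random profile of $J$.
The following facts, proved in Appendix~\ref{app:auxiliary}, separate the two cases of our main theorem.

\begin{proposition}
\label{prop:games}
\textup{(a)} A generic game with more than one equilibrium has an equilibrium that is not pure.

\textup{(b)} Suppose that the game has no ties and that its only equilibrium is a pure profile $s^*$.
Call $J$ \emph{sufficient} if $f_J(s^*_K)=0$.
There is $\zeta>0$ such that, for all $J$ and $y_K$,
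\[
f_J(y_K)<\zeta
\quad\Longrightarrow\quad
J\text{ is sufficient and }\norm{y_K-s^*_K}\le\Delta/20 .
\]
\end{proposition}

%----------------------------------------------------------------------
\section{Learning with no regret}
\label{sec:learning}

A \emph{rule} for player $i$ selects a mixed strategy $x_i(t)$ at each stage $t=1,2,\dotsc$, as a measurable function of her own past actions, past observations and private coin tosses.
She then draws an action $s_i(t)$ from $x_i(t)$ and observes
\[
\hat v_i(t)=w_i(t)+\xi_i(t),\qquad w_i(t)\in[0,1]^{\pures_i}.
\]
When the game is played, the draws are independent across players and $w_i(t)=v_i(s(t))$.
This is the pure payoff feedback of \cite{CHM16}.
In a general \emph{environment}, $w_i(t)$ may depend on the whole past, on $x_i(t)$ and on outside randomness, but not on the draw $s_i(t)$.%
\footnote{A rule that hides its coins is covered by taking $x_i(t)$ to be the conditional law of $s_i(t)$ given the player's past actions and observations. An environment that sees the past can compute this law.}

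We strengthen the second moment hypothesis of \cite{CHM16} to a sub-Gaussian one.
If $\mathcal G_t$ denotes everything determined before the noise of stage $t$, we assume that
\begin{equation}
\label{eq:H}
\tag{H}
\ex\bigl[e^{\lambda\xi_{ia}(t)}\mid\mathcal G_t\bigr]\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all $\lambda\in\mathbb R$ and all $i,a,t$.}
\end{equation}
The noise is \emph{Gaussian} if, given $\mathcal G_t$, the variables $\xi_{ia}(t)$ are independent and normal with mean $0$ and variance $\sigma^2>0$.

A rule \emph{has regret $R$} if, in every environment and for every $T$,
\begin{equation}
\label{eq:regret}
\ex\max_{a}\sum_{t\le T}\braket{w_i(t)}{e_a-x_i(t)}\le R(T).
\end{equation}
A positive function $R$ is \emph{admissible} if $R(t)/\sqrt t$ is nondecreasing and $R(t)/t$ is nonincreasing with limit $0$.

We measure convergence by
\[
\err(t)=\sup_{t'\ge t}\ex\dist(x(t'),\NE)
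\]
and by the \emph{settling time} $\tau$, the first stage from which $x(\cdot)$ is constant and equal to a pure equilibrium ($\tau=\infty$ if there is no such stage).
Since $\err(t)\le2N\,\prob(\tau>t)$, we prove lower bounds for $\err(t)$ and upper bounds for $\prob(\tau>t)$.

\subsection*{Four routines}
Our rules use an integer $k\ge2$ and a value $\sigma\ge1$ for which \eqref{eq:H} holds.
Put
\[
\eps=1/k,\qquad L=\lceil k^4\sigma^2\rceil .
\]
A player's \emph{observed regret} over a period is $r_a=\sum_t\braket{\hat v_i(t)}{e_a-x_i(t)}$, summed over that period.
Ties between observed quantities are broken in a fixed order.
Each routine runs for a number of stages that is known in advance.

\smallskip\noindent
\textsc{Hedge} \cite{FS99}, in a period of $\ell$ stages.
Start with zero scores, add $\ell^{-1/2}\hat v_i(t)$ to them after each stage, and play each action with probability proportional to the exponential of its score.

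\smallskip\noindent
\textsc{Hold}$(b,B)$.
Play $b$ as long as the observed regret since the start of the routine satisfies $\max_a r_a<B$.
Once this fails, \emph{abandon} $b$ and run \textsc{Hedge} for the rest of the period.

\smallskip\noindent
\textsc{Test}$(b,\ell)$.
Play $b$ for $\ell$ stages, and let $\bar v$ be the average observation.
Play the action $\beta$ that maximizes $\bar v$ for $\ell$ more stages, and let $\bar v'$ be the new average.
The test is \emph{passed} if $\beta=b$ and $\dnorm{\bar v-\bar v'}\le\eps$.

\smallskip\noindent
\textsc{Search}.
Start with an arbitrary action $b$ and a counter equal to $0$, and repeat \textsc{Test}$(b,L)$ as many times as the period allows.
After a pass, raise the counter by one.
After a failure, lower it by one if it is positive; if it is now $0$, redraw $b$ uniformly.
Play the final $b$ in any leftover stages, and output it.

\subsection*{The two rules}
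The first rule pays for its search out of the regret budget.

\begin{algo}
\label{alg:budget}
Start with an arbitrary action $b$.
Epoch $n=0,1,\dotsc$ has $2^n$ stages.
With $B_n=\lceil R(2^n)/14\rceil$, do the following, stopping early if the epoch ends.
\begin{enumerate}
\item Run \textsc{Test}$(b,B_n)$.
\item If it is passed, play $b$ for $B_n$ stages. Otherwise run \textsc{Search} for $B_n$ stages and replace $b$ by the output.
\item Run \textsc{Hold}$(b,B_n)$ for the rest of the epoch.
\end{enumerate}
\end{algo}

The second rule first earns what it spends.
A \emph{free} player has earned enough to play anything for the rest of the epoch.
A player \emph{anchored at $b$} has earned enough to play $b$.
The remaining players are \emph{unsettled}.

\begin{algo}
\label{alg:credit}
Epoch $n=0,1,\dotsc$ consists of phases $j=0,\dots,k+1$ of lengths
\[
\ell_j=2L\,2^n(4k^3)^{k+1-j},\qquad\text{so that}\quad \ell_{j+1}=\eps^3\ell_j/4 .
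\]
No player is free at the start of an epoch.
A \emph{review} of phase $j$ uses the observed regrets $r_a$ over that phase.
Let $b$ maximize $r_a$.
The player becomes anchored at $b$ if $r_a\le-\eps\ell_j$ for all $a\ne b$, and unsettled otherwise.

\smallskip\noindent
\emph{Phase $0$.}
If the previous epoch left a candidate $b$, run \textsc{Hold}$(b,B)$, where $B$ is the length of the last phase of that epoch.
Otherwise run \textsc{Hedge}.
Then review the phase.

\smallskip\noindent
\emph{Phases $j=1,\dots,k$.}
Divide the phase into $m=\ell_j/(2L)$ blocks of $2L$ stages.
A free player draws a uniform action for each block and plays it throughout the block.

Any other player has a \emph{base strategy} $y_i$ for each block.
If she is anchored at $b$, it is $e_b$.
If she is unsettled, it is the strategy prescribed at the start of the block by \textsc{Hedge}, restarted in this phase.
She plays $y_i$ in the first half of the block, and finds the action $\beta$ with the largest observed total in that half.
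In the second half she plays $(1-\theta(G))y_i+\theta(G)e_\beta$ and records the gain
\[
g=\frac1L\sum_{t\in\text{second half}}\braket{\hat v_i(t)}{e_\beta-y_i}.
\]
Here $G$ is the sum of her gains in the earlier blocks of this phase, and
\[
\theta(G)=\eps^2\min\bigl\{1,\ \max\{0,\ G/(\eps m)-1\}\bigr\}.
\]
If the sum of all $m$ gains is at least $3\eps m$, she becomes free for the rest of the epoch.
Otherwise she reviews the phase.

\smallskip\noindent
\emph{Phase $k+1$.}
A free player runs \textsc{Search} and takes the output as her candidate.
A player anchored at $b$ plays $b$ and takes it as her candidate.
An unsettled player runs \textsc{Hedge} and has no candidate.
\end{algo}

%----------------------------------------------------------------------
\section{Analysis and results}
\label{sec:results}

\subsection{Statement of the results}

Our main result identifies the order of the optimal exponent.

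\begin{theorem}
\label{thm:main}
Consider a generic game with a pure equilibrium, Gaussian noise, and an admissible $R$.
Let $\psi(t)=t$ if the game has exactly one equilibrium, and $\psi(t)=R(t)$ otherwise.
\begin{enumerate}
\item For any rules with regret $\bigoh(R)$, there is $C>0$ such that $\err(t)\ge e^{-C\psi(t)}$ for all large $t$.
\item There are $c>0$ and a rule with regret $\bigoh(R)$ such that, when all players use it, $\err(t)$ and $\prob(\tau>t)$ are at most $e^{-c\psi(t)}$ for all large $t$.
\end{enumerate}
\end{theorem}

The lower bound rests on a statement that needs no genericity.

\begin{theorem}
\label{thm:lower}
Suppose that the noise is Gaussian and that every player's rule has regret $R$.
There is a constant $C$, depending only on the game, such that:
\begin{enumerate}
\item For every $x^*\in\NE$ and every $T$,
\[
\prob\Bigl(\sum_{t\le T}\norm{x(t)-x^*}^2\le CR(T)\Bigr)\ge\tfrac14e^{-CR(T)/\sigma^2}.
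\]
\item If $R$ is admissible and the game has an isolated equilibrium that is not pure, then $\err(t)\ge e^{-CR(t)/\sigma^2}$ for all large $t$.
\item If $R$ is admissible and $\NE\ne\strats$, then $\err(t)\ge e^{-Ct/\sigma^2}$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rules in Theorem~\ref{thm:lower} may differ across players and may be designed for the game.
Noise is essential.
With exact observations, players who know a strict equilibrium $s^*$ can play it from the first stage, each switching to a no-regret algorithm only if her regret becomes positive.
This gives $\tau=1$.
\end{remark}

The exponent $R(t)/\sigma^2$ can be reached whenever the game has no ties and a pure equilibrium.
In the next two theorems, $k_0$ depends only on the game, and the constants in the regret bounds do not depend on the environment.

\begin{theorem}
\label{thm:budget}
Assume \eqref{eq:H} with $\sigma\ge1$, and let $R$ be admissible.
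Algorithm~\ref{alg:budget} has regret $R(T)+\bigoh(\sqrt T)$, uniformly in $k$.
If all players use it with the same $k\ge k_0$, in a game with no ties and a pure equilibrium, then
\[
\prob(\tau>t)\le\exp\Bigl(-\frac{c\,R(t)}{k^4\sigma^2}\Bigr)\qquad\text{for all large $t$,}
\]
where $c>0$ depends only on the game.
\end{theorem}

\begin{corollary}
\label{cor:universal}
With $\sigma$ and $R$ as above, let $\varphi(t)=o(R(t))$ be nonnegative.
There is a single rule with regret $R(T)+\bigoh(\sqrt T)$ which, in every game with no ties and a pure equilibrium, gives $\prob(\tau>t)\le e^{-\varphi(t)}$ for all large $t$.
\end{corollary}

When the equilibrium is unique, the regret budget no longer limits the exponent.

\begin{theorem}
\label{thm:credit}
Assume \eqref{eq:H} with $\sigma\ge1$.
For each $k$, Algorithm~\ref{alg:credit} has regret $\bigoh(\sqrt T)$.
Suppose that the game has no ties and that its only equilibrium is pure.
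If all players use the algorithm with the same $k\ge k_0$, then $\prob(\tau>t)\le e^{-ct}$ for all large $t$, where $c>0$ depends on the game, $k$ and $\sigma$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:credit} assumes no potential, dominance or variational structure.
It does not even assume that the equilibrium can be reached by a path of better replies.
\end{remark}

Our last result shows that no rule combines the guarantees of Corollary~\ref{cor:universal} and Theorem~\ref{thm:credit}.
It makes no assumption on regret.

\begin{theorem}
\label{thm:local}
Let the noise be Gaussian.
Suppose that a rule, used by all players of some game with two actions per player, gives $\prob(\tau>t)=\bigoh(e^{-ct})$ for some $c>0$.
Then there is a nonempty open set of four-player, two-action games with a strict equilibrium in which the same rule gives $\prob(\tau=\infty)>0$.
\end{theorem}

%----------------------------------------------------------------------
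\subsection{Proofs}

We begin with the perturbation behind the lower bound.
A \emph{history} lists the coin tosses, actions and observations of all players.
Let $\prob$ be its law when the game is played for $T$ stages.

\begin{lemma}
\label{lem:steer}
Assume the hypotheses of Theorem~\ref{thm:lower}.
Let $p\in\strats$ and $q_i\in[\eta,1-\eta]^{\pures_i}$ be such that $p_i$ maximizes $\braket{q_i}{\cdot}$ over the mixed strategies of each player $i$.
Put $\delta=\max_i\dnorm{q_i-v_i(p)}$.
There is a law $\Q$ on histories such that
\[
\ex_\Q\sum_{t\le T}\norm{x(t)-p}^2\le C_0R(T),
\qquad
\dkl(\Q,\prob)\le\frac{C_0}{\sigma^2}\bigl(R(T)+T\delta^2\bigr),
\]
where $C_0$ depends only on the game.
\end{lemma}

\begin{proof}
For $x\in\strats$, define
\[
h_i=q_i-\eta(x_i-p_i),\qquad
d_i=h_i-v_i(x),\qquad
\lambda_i=\min\{1,\dnorm{d_i}/\eta\}.
\]
Let $z_i=v_i(x)+d_i/\lambda_i$, with $z_i=v_i(x)$ if $\lambda_i=0$.
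Then $z_i\in[0,1]^{\pures_i}$.
Indeed, $z_i=h_i$ if $\lambda_i=1$, and $\dnorm{z_i-v_i(x)}\le\eta$ otherwise.

Let $\Q$ be the law of the history when the players use the same rules, the noise is Gaussian, and
\[
w_i(t)=(1-\lambda_i)\,v_i(s(t))+\lambda_iz_i ,
\]
with $\lambda_i$ and $z_i$ evaluated at $x(t)$.
This vector lies in $[0,1]^{\pures_i}$ and does not involve $s_i(t)$, so each player faces a legitimate environment.
Its conditional mean before the draws is $h_i$.
Comparing with the mixed strategy $p_i$ in \eqref{eq:regret}, and using $\braket{q_i}{p_i-x_i}\ge0$, we get
\[
R(T)\ge\ex_\Q\sum_{t\le T}\braket{q_i-\eta(x_i(t)-p_i)}{p_i-x_i(t)}
\ge\eta\,\ex_\Q\sum_{t\le T}\norm{x_i(t)-p_i}_2^2 .
\]
Summing over $i$ gives the first bound, with constant $MN/\eta$.

The laws $\Q$ and $\prob$ differ only in the conditional means of the observations, and each coordinate of $w_i(t)-v_i(s(t))$ is at most $\lambda_i$ in absolute value.
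By the chain rule for relative entropy,
\[
\dkl(\Q,\prob)\le\frac1{2\sigma^2}\,\ex_\Q\sum_{t\le T}\sum_i\abs{\pures_i}\lambda_i^2 .
\]
By \eqref{eq:lip}, $\eta\lambda_i\le\dnorm{d_i}\le\delta+2\norm{x(t)-p}$.
Hence the second bound follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For any event $E$, the data processing inequality gives $\dkl(\Q,\prob)\ge\Q(E)\log(1/\prob(E))-\log2$.
Therefore
\begin{equation}
\label{eq:change}
\Q(E)\ge\tfrac12\quad\Longrightarrow\quad\prob(E)\ge\tfrac14e^{-2\dkl(\Q,\prob)}.
\end{equation}

(1) Apply Lemma~\ref{lem:steer} with $p=x^*$ and $q_i=v_i(x^*)$, so that $\delta=0$.
By Markov's inequality, the event $\sum_{t\le T}\norm{x(t)-x^*}^2\le2C_0R(T)$ has $\Q$-probability at least $1/2$.
Now use \eqref{eq:change}.

For the other two parts, take $T=2t$ and $\rho^2=8C_0R(2t)/t$, so that $\rho\to0$ as $t\to\infty$.
For any $p$ and $q$ as in the lemma, some $t'\in(t,2t]$ has $\ex_\Q\norm{x(t')-p}^2\le\rho^2/8$.
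Markov's inequality and \eqref{eq:change} then give
\begin{equation}
\label{eq:near}
\prob\bigl(\norm{x(t')-p}\le\rho/2\bigr)
\ge\tfrac14\exp\bigl(-2C_0(R(2t)+2t\delta^2)/\sigma^2\bigr).
\end{equation}

(2) Let $x^*$ be isolated and not pure, and let $t$ be large.
Obtain $p$ from $x^*$ by moving mass $\rho/2$ between two actions in the support of one player, and take $q_i=v_i(x^*)$.
The supports have not grown, so the lemma applies, with $\delta\le\norm{p-x^*}=\rho$.
On the event in \eqref{eq:near}, the distance from $x(t')$ to $x^*$ lies in $[\rho/2,3\rho/2]$.
Since $x^*$ is isolated, $\dist(x(t'),\NE)\ge\rho/2$ on this event.
Using $R(2t)\le2R(t)$, we obtain
\[
\err(t)\ge\frac\rho8\exp\bigl(-4C_0(1+16C_0)R(t)/\sigma^2\bigr).
\]
The prefactor is absorbed for large $t$, because $\log(8/\rho)=\bigoh(\log t)=o(R(t))$.

(3) Fix $p\notin\NE$ and let all entries of $q$ equal $1/2$, so that $\delta\le1$.
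For large $t$, the event in \eqref{eq:near} implies $\dist(x(t'),\NE)\ge\dist(p,\NE)/2>0$.
The claim follows.
\end{proof}

For the regret bounds, we call a nonnegative random variable a \emph{remainder} for a period of $\ell$ stages if its expectation is $\bigoh(\sqrt\ell)$, uniformly over environments.
The properties of the four routines are collected in Lemmas~\ref{lem:regret} and~\ref{lem:routines}.

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The first two steps of epoch $n$ add at most $3B_n$ to the regret.
By Lemma~\ref{lem:regret}, the third adds at most $B_n$ plus a remainder.
These bounds also hold for an unfinished epoch.
If $2^n\le T$, then $R(2^n)\le R(T)\sqrt{2^n/T}$.
Hence the regret at time $T$ is at most
\[
\frac{4R(T)}{14\,(1-2^{-1/2})}+\bigoh(\sqrt T)\le R(T)+\bigoh(\sqrt T).
\]

Now let the game be played, and let $n$ be large enough that $3B_n<2^n$.
Call epoch $n$ \emph{good} if its initial test is correct in the sense of Lemma~\ref{lem:routines}, the search (if it is run) outputs an equilibrium, and nobody abandons her action in the third step.
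After a correct test, either the current profile is an equilibrium and nobody searches, or everybody searches.
So, by Lemma~\ref{lem:routines}, the epoch fails to be good with probability at most
\begin{multline}
\label{eq:bad}
4Me^{-B_n\eps^2/(8\sigma^2)}+e^{-\lfloor B_n/(2L)\rfloor/(8(S+3)^2)}+Me^{-\Delta B_n/(2\sigma^2)}\\
\le C\exp\bigl(-c'R(2^n)/(k^4\sigma^2)\bigr),
\end{multline}
where $C$ and $c'$ depend only on the game.

A good epoch ends at a pure equilibrium.
A good epoch that starts at a pure equilibrium plays it at every stage.
Thus $\tau\le2^{n+1}$ if all epochs from $n$ on are good.
Given $t$, choose $n$ with $2^{n+1}\le t<2^{n+2}$.
Then $R(2^{n+j})\ge2^{j/2}R(t)/4$ for all $j\ge0$, and summing \eqref{eq:bad} over these epochs proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Put $\varphi_n=\max_{t\le2^{n+2}}\varphi(t)$, so that $\varphi_n+n=o(R(2^n))$.
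Choose $k_n\to\infty$ with $k_n^4(\varphi_n+n)=o(R(2^n))$, and use the parameter $k_n$ in epoch $n$ of Algorithm~\ref{alg:budget}.
The regret bound is unchanged.
In any given game, \eqref{eq:bad} applies for all large $n$ and is then at most $e^{-\varphi_n-n}$.
Sum over the epochs as before.
\end{proof}

The next lemma is the main step toward Theorem~\ref{thm:credit}.
In it and in the proof of that theorem, a statement about epoch $n$ holds \emph{with high probability} if, given the past, it fails with probability at most $Ce^{-c2^n}$.
Here $C$ and $c>0$ depend only on the game, $k$ and $\sigma$.

\begin{lemma}
\label{lem:phase}
In the setting of Theorem~\ref{thm:credit}, let $s^*$ be the equilibrium.
Let $J$ be the set of free players at the start of a phase $j\in\{1,\dots,k\}$, and let $K$ be its complement.
If $k\ge k_0$, then with high probability:
\begin{enumerate}
\item[\textup{(a)}] Either some player in $K$ becomes free, or $J$ is sufficient and every $i\in K$ ends the phase anchored at $s_i^*$.
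\item[\textup{(b)}] If $J$ is sufficient and every $i\in K$ starts the phase anchored at $s_i^*$, then every $i\in K$ has $x_i(t)=s^*_i$ throughout the phase and ends it anchored at $s_i^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $K\ne\emptyset$.
In this proof, the constants in $\bigoh(\cdot)$ depend only on the game.

(a) Condition on the history before a block and on the actions $s_J$ drawn for it, and put $y=(s_J,y_K)$.
The mixed profile equals $y$ throughout the first half.
Hence each coordinate of the average observation of player $i$ differs from that of $v_i(y)$ by an average of $L$ martingale differences, each with variance at most $1+\sigma^2$.
Since $L\ge\sigma^2/\eps^4$ and $\sigma\ge1$, the expected error is $\bigoh(\eps^2)$.
Her action $\beta$ therefore satisfies $\ex\, v_{i\beta}(y)\ge\max_av_{ia}(y)-\bigoh(\eps^2)$.

In the second half, the mixed profile is within $2N\eps^2$ of $y$.
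By \eqref{eq:lip}, her gain $g_i$ has conditional mean at least $\max_av_{ia}(y)-u_i(y)-\bigoh(\eps^2)$.
The base profile $y_K$ is determined before $s_J$ is drawn, so averaging over $s_J$ gives
\[
\ex\Bigl[\sum_{i\in K}g_i\Bigm|\text{history before the block}\Bigr]\ge f_J(y_K)-\bigoh(\eps^2).
\]
Each $g_i$ is the sum of a term in $[-1,1]$ and a noise term.
By Azuma's inequality and \eqref{eq:azuma}, the total gains $G_i$ of the phase satisfy, with high probability,
\[
\sum_{i\in K}G_i\ge\sum_{\text{blocks}}f_J(y_K)-\bigoh(\eps)\,m .
\]

Suppose that nobody becomes free.
Then the left side is below $3N\eps m$, so $f_J(y_K)<\zeta$ in all but a fraction $\bigoh(\eps)$ of the blocks.
For large $k$, Proposition~\ref{prop:games}(b) shows that $J$ is sufficient and that
\begin{equation}
\label{eq:close}
\frac1{\ell_j}\sum_{t\in\text{phase}}\norm{x_K(t)-s_K^*}\le\frac\Delta{20}+\bigoh(\eps)\le\frac\Delta{10}.
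\end{equation}

Fix $i\in K$ and consider $\braket{v_i(x)}{e_a-x_i}$.
At $x=(s_J,s_K^*)$ it is $0$ for $a=s_i^*$.
It is at most $-\Delta$ for every other $a$, because $J$ is sufficient and there are no ties.
By \eqref{eq:lip}, replacing $s_K^*$ by $x_K$ changes it by at most $3\norm{x_K-s_K^*}$.
Moreover, Azuma's inequality and \eqref{eq:azuma} show that, with high probability, each $r_a$ is within $\Delta\ell_j/10$ of $\sum_t\braket{v_i(x(t))}{e_a-x_i(t)}$.
Together with \eqref{eq:close}, this gives
\[
r_{s_i^*}\ge-\tfrac25\Delta\ell_j,
\qquad
r_a\le-\tfrac35\Delta\ell_j\quad\text{for }a\ne s_i^*.
\]
If $\eps\le3\Delta/5$, the review therefore anchors player $i$ at $s_i^*$.

(b) As long as all the running totals $G_i$ are at most $\eps m$, we have $\theta(G_i)=0$, so the players in $K$ play $s_K^*$.
Since $J$ is sufficient, $\braket{v_i(s_J,s_K^*)}{e_\beta-e_{s_i^*}}\le0$.
Thus each $g_i$ is at most its noise term.
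By \eqref{eq:azuma}, with high probability no partial sum of these noise terms exceeds $\eps m$.
By induction on the blocks, all totals then stay at most $\eps m$.
In particular nobody becomes free, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:credit}]
\emph{Step 1: departing from the base strategy is safe.}
Fix a player in an arbitrary environment, and a phase $j\in\{1,\dots,k\}$ in which she is not free.
Over complete blocks, her observed regret equals that of her base strategies minus $L\sum\theta(G)g$.

Let $F(G)=\int_0^G\theta$, which is nonnegative for every real $G$.
Since $\theta$ is $(\eps/m)$-Lipschitz,
\[
\theta(G)g\ge F(G+g)-F(G)-\frac{\eps}{2m}\,g^2 .
\]
The differences of $F$ telescope.
The sum of the last terms over the phase has bounded expectation, and an unfinished block contributes at most $2(L\sum_t\dnorm{\hat v_i(t)}^2)^{1/2}$.
Both are remainders.
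If $G\ge3\eps m$, then $LF(G)\ge L\eps^3m=2\ell_{j+1}$.

It follows that, on every initial segment of the phase, her observed regret is at most that of her base strategies plus a remainder.
If she becomes free, this bound for the whole phase improves by $2\ell_{j+1}$.

\smallskip
\emph{Step 2: the regret bound.}
Fix an action $a$, and assign to each phase an allowance $W$ as follows.
In phase $0$, let $W=B$ if the player has a candidate other than $a$.
In a phase $j\ge1$, let $W=2\ell_j$ if she starts it free or anchored at an action other than $a$.
In all other cases let $W=0$.

On every initial segment of a phase,
\begin{equation}
\label{eq:partial}
r_a\le W+\text{remainder}.
\end{equation}
In phase $0$, and whenever $W=2\ell_j$, this is Lemma~\ref{lem:regret}.
In the remaining cases she is anchored at $a$ or unsettled, and it follows from the same lemma and Step~1.

Let $W'$ be the allowance of the next phase.
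We claim that, over a complete phase,
\begin{equation}
\label{eq:ledger}
r_a+W'\le W+\text{remainder}.
\end{equation}
If $W'=0$, this is \eqref{eq:partial}.
If $W'>0$, one of the following three cases holds.
\begin{itemize}
\item A review anchors her at some $b\ne a$. Then $r_a\le-\eps\ell_j\le-2\ell_{j+1}=-W'$.
\item We have $j\ge1$ and $W=2\ell_j$. Then $W'\le\ell_j$, and $r_a$ is at most $\ell_j$ plus a remainder.
\item We have $W=0$ and she has just become free. Then Step~1 bounds $r_a$ by a remainder minus $2\ell_{j+1}=W'$.
\end{itemize}

The first allowance is $0$.
Adding \eqref{eq:ledger} over the completed phases and \eqref{eq:partial} for the current one, we bound the observed regret at time $T$ by one remainder per phase begun.
Epoch lengths double, so these remainders have total expectation $\bigoh(\sqrt T)$.
There are finitely many actions, and Lemma~\ref{lem:regret}(1) transfers the bound to the true regret.

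\smallskip
\emph{Step 3: an epoch finds the equilibrium.}
Let the game be played, take $k_0\ge N+1$, and consider epoch $n$ after an arbitrary past.
With high probability, the conclusions of Lemma~\ref{lem:phase} hold in all the phases $1,\dots,k$.
The set of free players can grow at most $N$ times, so in one of these phases it does not grow.
Apply part (a) to that phase and part (b) to the later ones.
At the start of phase $k+1$, the set $J$ of free players is then sufficient, and every other player $i$ is anchored at $s_i^*$.

The players in $J$, if any, now search in the game obtained by fixing $s_K^*$.
This game has the pure equilibrium $s_J^*$.
It has no other one: since $J$ is sufficient, any pure equilibrium $s_J$ makes $(s_J,s_K^*)$ an equilibrium of the whole game.
By Lemma~\ref{lem:routines}(2), with high probability every player $i$ ends the epoch with the candidate $s_i^*$.

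\smallskip
\emph{Step 4: an epoch keeps the equilibrium.}
Suppose that an epoch starts with these candidates.
By Lemma~\ref{lem:routines}(3), with high probability $s^*$ is played throughout phase $0$.
By \eqref{eq:azuma}, with high probability the review then anchors each player $i$ at $s_i^*$.
The empty set is sufficient, so Lemma~\ref{lem:phase}(b) applies in phases $1,\dots,k$.
Hence, with high probability, $x(t)=s^*$ for the entire epoch.

By Steps~3 and~4, the probability that $x(t)\ne s^*$ at some stage after epoch $n$ is at most $\sum_{n'\ge n}Ce^{-c2^{n'}}$.
Epoch $n$ ends at a stage of order $2^n$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A positive multiple of an admissible function is admissible.
Gaussian noise satisfies \eqref{eq:H} with $\max\{\sigma,1\}$ in place of $\sigma$.
If the equilibrium is unique, apply Theorems~\ref{thm:lower}(3) and~\ref{thm:credit}.
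Otherwise Proposition~\ref{prop:games}(a) gives an equilibrium that is not pure, and it is isolated because $\NE$ is finite.
Apply Theorems~\ref{thm:lower}(2) and~\ref{thm:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In the given game, choose a pure profile $s^*$ and a stage $t_0$ such that, with positive probability, $s(t)=s^*$ for all $t\ge t_0$.
Condition on a history of length $t_0$ with $s(t_0)=s^*$.
Let $D_i$ be the first later stage at which player $i$ would change her action if she kept observing $v_i(s^*)$ plus noise.
The $D_i$ are conditionally independent, and the law of $D_i$ depends only on her private history.

The profile first changes at stage $\min_iD_i$, and this stage is at most $\tau$ when it is finite.
Since $\ex\,e^{c\tau/2}<\infty$, there is a set of histories of positive probability given which
\[
\prob(D_i=\infty\text{ for all }i)>0
\quad\text{and}\quad
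\ex\bigl[e^{cD_1/2};\ D_1<\infty,\ D_i=\infty\text{ for }i\ne1\bigr]<\infty .
\]
Label the actions $0$ and $1$ so that $s_1^*=0$.
By independence, there are $A<\infty$ and a set $H$ of private histories of player $1$, of positive probability and ending with action $0$, given each of which
\begin{equation}
\label{eq:deaf}
\prob(D_1=\infty)\ge1/A,
\qquad
\prob(D_1=t)\le Ae^{-ct/2}\quad\text{for all }t .
\end{equation}

For $\delta>0$, consider the four-player games with the following properties.
\begin{itemize}
\item For $\{i,j\}=\{1,2\}$, we have $\dnorm{v_i(s)-v^*}<\delta$ whenever $s_j=0$, where $v^*$ is the vector $v_1(s^*)$ of the given game.
\item When players $1$ and $2$ both play $0$, the game between players $3$ and $4$ has no pure equilibrium.
\item The profile $(1,1,1,1)$ is a strict equilibrium.
\end{itemize}
These are open conditions on disjoint sets of payoff entries, so they define a nonempty open set.

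In any game, the law of a history of length $t_0$ is equivalent to its law when all observations are pure noise, and under the latter law the players are independent.
Hence, with positive probability, players $1$ and $2$ both have private histories in $H$.
Condition on such a history, and let $D$ be the first later stage at which one of the two plays $1$.

Let $\prob_0$ be the law of the continuation in which these two players observe $v^*$ plus noise.
By \eqref{eq:deaf}, $\prob_0(D=\infty)\ge A^{-2}$ and $\prob_0(D=t)\le2Ae^{-ct/2}$.
Before stage $D$, the true law $\prob$ differs from $\prob_0$ only in the means of four observed coordinates, each shifted by at most $\delta$.
The likelihood ratio of the observations before stage $\min\{t,D\}$ therefore has mean $1$ and second moment at most $e^{4\delta^2t/\sigma^2}$ under $\prob_0$.
By the Cauchy--Schwarz inequality,
\[
\sum_t\abs{\prob(D=t)-\prob_0(D=t)}
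\le\sum_t\Bigl(2Ae^{-ct/2}\bigl(e^{4\delta^2t/\sigma^2}-1\bigr)\Bigr)^{1/2}.
\]
The right side tends to $0$ as $\delta\to0$, by dominated convergence.
For small $\delta$ we thus have $\prob(D=\infty)>0$.
No pure equilibrium has $s_1=s_2=0$, so $\tau=\infty$ on this event.
\end{proof}

%----------------------------------------------------------------------
\section{Conclusions}
\label{sec:conclusion}

For generic games with a pure equilibrium and Gaussian payoff noise, the best rate of no-regret learning depends on whether the equilibrium is unique.
If it is, $\bigoh(\sqrt t)$ regret is compatible with exponential convergence.
If it is not, the optimal exponent is of the order of the regret.

Several questions remain.
We have determined the order of the exponent but not its constant, and our constants deteriorate quickly with the size of the game.
The upper bounds use sub-Gaussian noise and a common clock, and we do not know whether a bound on the variance suffices.
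The lower bound uses regret against adaptive environments, and we make no claim about rules that are protected only against oblivious ones.
Finally, we do not know whether the arbitrarily small loss in Corollary~\ref{cor:universal} can be removed.

%----------------------------------------------------------------------
\appendix
\section{Auxiliary results}
\label{app:auxiliary}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{proof}[Proof of Proposition~\ref{prop:games}]
(a) We use the index theorem for finite games: strict equilibria are regular and have index $+1$, and if all equilibria are regular, their indices sum to $1$ (see \cite{GPS93}).
If all equilibria of a game with no ties are pure, then they are all strict, so there is exactly one.

(b) Suppose that $f_J(y_K)=0$.
Then each $y_i$, $i\in K$, is a best reply to $(s_J,y_K)$ for every $s_J$, and hence to $(x_J,y_K)$ for every mixed $x_J$.
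Let $x_J$ be an equilibrium of the game among the players in $J$ obtained by fixing $y_K$.
Then $(x_J,y_K)\in\NE$, so $y_K=s_K^*$.

Thus the continuous function $f_J$ is positive on the compact set $\{\norm{y_K-s_K^*}\ge\Delta/20\}$.
If $J$ is not sufficient, it is positive on its whole domain.
Take $\zeta$ to be the least of the finitely many corresponding minima.
\end{proof}

Let $d(t)$ be $\mathcal G_t$-measurable vectors with $\norm{d(t)}\le\kappa$.
By \eqref{eq:H} and convexity, $\braket{\xi_i(t)}{d(t)}$ is conditionally sub-Gaussian with parameter $\kappa\sigma$.
The usual exponential supermartingale therefore gives, over any $\ell$ consecutive stages,
\begin{equation}
\label{eq:azuma}
\prob\Bigl(\max_{t'}\,\Bigl|\sum_{t\le t'}\braket{\xi_i(t)}{d(t)}\Bigr|\ge z\Bigr)
\le2\exp\Bigl(-\frac{z^2}{2\kappa^2\sigma^2\ell}\Bigr).
\end{equation}

\begin{lemma}
\label{lem:regret}
Fix a period of $\ell$ stages in any environment.
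The following bounds hold simultaneously for all actions $a$ and all initial segments of the period.
\begin{enumerate}
\item The observed regret and the true regret $\sum_t\braket{w_i(t)}{e_a-x_i(t)}$ differ by at most a remainder. In particular, $r_a$ is at most $\ell$ plus a remainder.
\item The observed regret of the strategies prescribed by \textsc{Hedge} is at most a remainder. This remains true if they are refreshed only every $h$ stages, for a fixed $h$.
\item Under \textsc{Hold}$(b,B)$, the observed regret $r_a$ is at most $B\,\one\{a\ne b\}$ plus a remainder.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The difference is the martingale $\sum_t\braket{\xi_i(t)}{e_a-x_i(t)}$, so Doob's $L^2$ inequality applies.

(2) Let $V=\sum_t\dnorm{\hat v_i(t)}^2$, summed over the period, so that $\ex V=\bigoh(\ell)$.
For arbitrary real payoff vectors $z_1,z_2,\dotsc$, Hedge with step $\gamma$ has regret at most $\gamma^{-1}\log\abs{\pures_i}+\frac\gamma2\sum_n\dnorm{z_n}^2$; this is the standard bound from Hoeffding's lemma \cite{CBL06}.
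Apply it with $\gamma=\ell^{-1/2}$ to the sums of the observations between refreshes.
This gives the bound $\sqrt\ell\log\abs{\pures_i}+hV/(2\sqrt\ell)$, which is a remainder.

(3) Up to and including the stage at which $b$ is abandoned, we have $r_b=0$ and $r_a\le B+2\sqrt V$.
The pathwise bound in (2) covers the remaining stages.
\end{proof}

When all players run \textsc{Test} together, call the outcome \emph{correct} if either the tested profile is an equilibrium and everybody passes, or it is not and everybody fails.

\begin{lemma}
\label{lem:routines}
Consider a game with no ties and a pure equilibrium, and let $k\ge k_0$, where $k_0$ depends only on the game.
Given any past, the following hold.
\begin{enumerate}
\item If each player $i$ runs \textsc{Test}$(b_i,\ell)$, the outcome is incorrect with probability at most $4Me^{-\ell\eps^2/(8\sigma^2)}$.
\item If all players run \textsc{Search} with time for $m$ tests, the output fails to be an equilibrium with probability at most $e^{-m/(8(S+3)^2)}$.
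\item If $s^*$ is a pure equilibrium and each player $i$ runs \textsc{Hold}$(s_i^*,B)$, somebody abandons her action with probability at most $Me^{-\Delta B/(2\sigma^2)}$.
\end{enumerate}
Parts \textup{(1)} and \textup{(2)} also hold for a nonempty subset of the players when the others keep fixed actions, provided that the induced game has a pure equilibrium.
\end{lemma}

\begin{proof}
(1) Take $k_0>2/\Delta$.
By \eqref{eq:azuma} with $\kappa=1$, outside an event of the stated probability, all $2M$ averages of the noise are at most $\eps/2$ in absolute value.
Then each $\beta_i$ is the best reply to $b_{-i}$.
If $b$ is an equilibrium, then $\beta=b$ and everybody passes.
Otherwise some player $j$ has $\beta_j\ne b_j$, and she fails.
For every $i\ne j$, the absence of ties gives $\dnorm{v_i(\beta)-v_i(b)}\ge\Delta>2\eps$, so player $i$ fails too.

(2) Choose $k_0$ so that, in addition, $4Me^{-k_0^2/8}\le1/(2S+8)$.
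By (1), each test of the search is then incorrect with conditional probability at most $1/(2S+8)$.
Let $b$ be the current profile and $\nu_i$ the counters, and put
\[
\Phi=\one\{b\in\NE\}\bigl(S+2\min_i\nu_i\bigr)-\max_i\nu_i .
\]
Initially $\Phi\ge0$, and $\Phi>0$ implies $b\in\NE$.
Updating the counters changes $\Phi$ by at most $3$.
A redraw occurs only when $\min_i\nu_i=0$, so it changes $\Phi$ by at most $S$.

After a correct test, there are three possibilities.
\begin{itemize}
\item If $b\in\NE$, all counters rise and $\Phi$ increases by $1$.
\item If $b\notin\NE$ and some counter is positive, the largest counter falls by $1$, and a redraw can only increase $\Phi$.
\item If $b\notin\NE$ and all counters are $0$, everybody redraws. Then $\Phi$ increases by $S$ with probability at least $1/S$, and is unchanged otherwise.
\end{itemize}
Each increment of $\Phi$ therefore lies in $[-S-3,S+3]$ and has conditional mean at least $1-(S+4)/(2S+8)=1/2$.
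By Azuma's inequality, $\Phi\le0$ after $m$ tests with probability at most $e^{-m/(8(S+3)^2)}$.

Both arguments apply to an induced game, which has at most $S$ profiles and payoff gaps at least $\Delta$.

(3) Until somebody abandons her action, the increments of $r_a$ for player $i$ and $a\ne s_i^*$ are at most $-\Delta+\xi_{ia}(t)-\xi_{is_i^*}(t)$.
With $\lambda=\Delta/(2\sigma^2)$, the stopped process $e^{\lambda r_a}$ is a supermartingale, because $-\lambda\Delta+2\lambda^2\sigma^2=0$.
It reaches $e^{\lambda B}$ with probability at most $e^{-\lambda B}$.
Take a union bound over $i$ and $a$.
\end{proof}

%----------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{Bab12}
{\sc Y.~Babichenko}, {\em Completely uncoupled dynamics and Nash equilibria}, Games and Economic Behavior, 76 (2012), pp.~1--14.

\bibitem{BMS11}
{\sc S.~Bubeck, R.~Munos, and G.~Stoltz}, {\em Pure exploration in finitely-armed and continuous-armed bandits}, Theoretical Computer Science, 412 (2011), pp.~1832--1852.

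\bibitem{CLM25}
{\sc P.-L. Cauvin, D.~Legacci, and P.~Mertikopoulos}, {\em The impact of uncertainty on regularized learning in games}, arXiv:2506.13286, 2025.

\bibitem{CBL06}
{\sc N.~Cesa-Bianchi and G.~Lugosi}, {\em Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CHM16}
{\sc J.~Cohen, A.~H\'eliou, and P.~Mertikopoulos}, {\em Exponentially fast convergence to (strict) equilibrium via hedging}, arXiv:1607.08863, 2016.

\bibitem{CHM17}
{\sc J.~Cohen, A.~H\'eliou, and P.~Mertikopoulos}, {\em Hedging under uncertainty: regret minimization meets exponentially fast convergence}, in Symposium on Algorithmic Game Theory, 2017.

\bibitem{DGR24}
{\sc M.~d'Andrea, F.~Gensbittel, and J.~Renault}, {\em Games played by exponential weights algorithms}, arXiv:2407.06676, 2024.

\bibitem{EKMW08}
{\sc E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman}, {\em Regret to the best vs.\ regret to the average}, Machine Learning, 72 (2008), pp.~21--37.

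\bibitem{FMK26}
{\sc C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko, and V.~Perchet}, {\em The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback}, arXiv:2604.16087, 2026.

\bibitem{FS99}
{\sc Y.~Freund and R.~E. Schapire}, {\em Adaptive game playing using multiplicative weights}, Games and Economic Behavior, 29 (1999), pp.~79--103.

\bibitem{GVM21b}
{\sc A.~Giannou, E.-V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos}, {\em On the rate of convergence of regularized learning in games: from bandits and uncertainty to optimism and beyond}, in Advances in Neural Information Processing Systems, 2021.

\bibitem{GVM21a}
{\sc A.~Giannou, E.-V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos}, {\em Survival of the strictest: stable and unstable equilibria under regularized learning with partial information}, in Conference on Learning Theory, 2021.

\bibitem{GPS93}
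{\sc F.~G\"ul, D.~Pearce, and E.~Stacchetti}, {\em A bound on the proportion of pure strategy equilibria in generic games}, Mathematics of Operations Research, 18 (1993), pp.~548--552.

\bibitem{Har73}
{\sc J.~C. Harsanyi}, {\em Oddness of the number of equilibrium points: a new proof}, International Journal of Game Theory, 2 (1973), pp.~235--250.

\bibitem{HMC06}
{\sc S.~Hart and A.~Mas-Colell}, {\em Stochastic uncoupled dynamics and Nash equilibrium}, Games and Economic Behavior, 57 (2006), pp.~286--303.

\bibitem{HCM17}
{\sc A.~H\'eliou, J.~Cohen, and P.~Mertikopoulos}, {\em Learning with bandit feedback in potential games}, in Advances in Neural Information Processing Systems, 2017.

\bibitem{KP11}
{\sc M.~Kapralov and R.~Panigrahy}, {\em Prediction strategies without loss}, in Advances in Neural Information Processing Systems, 2011.

\bibitem{MHC24}
{\sc P.~Mertikopoulos, Y.-P. Hsieh, and V.~Cevher}, {\em A unified stochastic approximation framework for learning in games}, arXiv:2206.03922, 2022.

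\bibitem{SNL14}
{\sc A.~Sani, G.~Neu, and A.~Lazaric}, {\em Exploiting easy data in online optimization}, in Advances in Neural Information Processing Systems, 2014.

\bibitem{SZZ23}
{\sc D.~Simchi-Levi, Z.~Zheng, and F.~Zhu}, {\em Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk}, arXiv:2304.04341, 2023.

\bibitem{Tse73}
{\sc M.~L. Tsetlin}, {\em Automaton Theory and Modeling of Biological Systems}, Academic Press, 1973.

\bibitem{You09}
{\sc H.~P. Young}, {\em Learning by trial and error}, Games and Economic Behavior, 65 (2009), pp.~626--643.

\bibitem{ZFA23}
{\sc B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~McAleer, A.~Haupt, A.~Celli, N.~Gatti, V.~Conitzer, and T.~Sandholm}, {\em Steering no-regret learners to a desired equilibrium}, arXiv:2306.05221, 2023.

\end{thebibliography}

\end{document}
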